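# Minimax rates for linear parabolic SPDEs in two space dimensions with rough initial values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear parabolic SPDE on the unit square with volatility $\epsilon\le1$ and damping parameter $\alpha$. It is observed at $N+1$ times on a grid of $M\times M$ cells with $M^2\gtrsim N$. The initial value is unknown and has exact regularity $s>1$: its dyadic block of Fourier coefficients at frequency $K$ has norm of order $K^{-s}$. Put $\tau=N^{-1}(1+\sqrt{N\log N}/M)$. We first prove minimax lower bounds. They show that the small noise rate $\epsilon$ for the reaction parameter cannot be improved if $s>\alpha-1$ and $\epsilon^2\log N$ is bounded. We next construct estimators, assuming that $\epsilon$ is bounded below by a negative power of $N$. If $s<\alpha-1$, the minimax rate for the reaction parameter is $\epsilon\tau^{(\alpha-1-s)/2}$, which tends to zero polynomially even for fixed $\epsilon$. If $s<\alpha+1$, $M^2\asymp N$ and $\epsilon$ is smaller than $N^{(\alpha-1-s)/2}$ by a power of $N$, the minimax rate for the diffusive parameter is $\epsilon\tau^{(\alpha+1-s)/2}$, which is faster than $1/N$. The estimators do not require the damping or advective parameters to be known.

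**Keywords and phrases.** Aliasing, damping parameter, high frequency spatio-temporal data, minimax lower bound, reaction parameter, rough initial value, small volatility parameter.

## 1 Introduction

A diffusing field carries two kinds of information about its coefficients: the fluctuations caused by the noise, and the relaxation of the initial state. High frequency methods for stochastic partial differential equations (SPDEs) mostly use the first and impose conditions that make the second negligible. This paper asks how much can be learned when the second dominates.

Let $D=(0,1)^2$ and $\mathbf y=(y,z)$. We consider

$$
dX_t=\{\theta_2(\partial_y^2+\partial_z^2)+\theta_1\partial_y+\eta_1\partial_z+\theta_0\}X_t\,dt+\epsilon\,dW_t^Q,\qquad X_t|_{\partial D}=0,\quad t\in[0,1], \tag{1.1}
$$

with an unknown deterministic initial value and $\epsilon\in(0,1]$. The noise is

$$
W_t^Q=\sum_{k\in\mathbb N^2}\mu_k^{-\alpha/2}e_kB_k(t),\qquad \mu_k=\pi^2|k|^2+\mu_0 .
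$$

Here $\alpha>0$, $\mu_0>-2\pi^2$, the $e_k$ are the eigenfunctions of the drift operator, and the $B_k$ are independent standard Wiener processes.

For spectral observations, Huebner and Rozovskii [9] showed that dimension two is critical for the reaction parameter $\theta_0$: the information grows only logarithmically with the number of modes. The initial coefficients enter the rates of the trajectory fitting estimators of Cialenco, Gong and Huang [5], also for spectral observations. For grid data, Hildebrandt and Trabs [8] proved lower bounds for a stationary equation in one dimension. Bossert [4] treated higher dimensions with an initial value whose effect is negligible. The lower bounds of Pasemann and Reiß [11] concern measurement errors and a zero initial value. Tonaki, Kaino and Uchida [12] estimated $\theta_0$ in (1.1) at the rate $\epsilon$ from one approximate coordinate process.

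The closest work is that of Tonaki, Kaino and Uchida [13], where $\alpha\in(0,3)$ is unknown and the number of spatial points is at least of order $N$. They obtain the rate $\epsilon$ for $\theta_0$ and, at best, $(\log N)/N$ for $\theta_2$. They assume that $X_0$ has Sobolev regularity $1+\alpha_0$ and that

$$
\epsilon^2N^{1+\alpha_0-\alpha}/\log N\to\infty. \tag{1.2}
$$

This is their condition [B], which prevents the initial value from dominating. In the remark after their Theorem 3.3 they leave open which coordinate is best and how to improve the estimators by using several coordinates.

We determine how far these rates can be improved for initial values of exact regularity $s>1$, observed on grids with $M^2\gtrsim N$. The answer involves the time scale

$$
\tau=\frac1N\Bigl(1+\frac{\sqrt{N\log N}}{M}\Bigr). \tag{1.3}
$$

If $s>\alpha-1$ and $\epsilon^2\log N$ is bounded, no estimator of $\theta_0$ improves on the rate $\epsilon$, however many coordinates it uses. If $s<\alpha-1$ and $\epsilon\ge N^{-\gamma}$ for some $\gamma$, the minimax rate is $\epsilon\tau^{(\alpha-1-s)/2}$. For $M^2\asymp N$ this is

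$$
\epsilon\,N^{-(\alpha-1-s)/2}(\log N)^{(\alpha-1-s)/4}.
$$

The logarithm disappears if $\theta_0$ is the only unknown. It is unavoidable as soon as $X_0$ is also unknown, even though $X_0$ is observed exactly on the grid. We obtain a corresponding rate for $\theta_2$ when $s<\alpha+1$, the noise is small enough and the grid is not too fine.

Several ingredients come from elsewhere. Separating aliased frequencies by their decay rates, through Vandermonde systems and Prony's annihilating filters, is the basic idea of dynamical sampling [1, 2, 3, 10]. The aliasing identity was used for the stochastic heat equation in [7]. Two-sided conditions on dyadic blocks are familiar from adaptive inference [6]. The two-point method is standard [14].

Section 2 introduces the setting, and Section 3 states the results. Section 4 gives examples. The proofs are in Section 5.

## 2 Preliminaries

### 2.1 Eigenfunctions and coordinate processes

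Put $\boldsymbol\kappa=(\kappa,\eta)=(\theta_1,\eta_1)/\theta_2$ and $\lambda_0=\theta_2|\boldsymbol\kappa|^2/4-\theta_0$. For $k\in\mathbb Z^2$, define

$$
\varphi_k(\mathbf y)=2\sin(\pi k_1y)\sin(\pi k_2z),\quad e_k=\mathrm e^{-\boldsymbol\kappa\cdot\mathbf y/2}\varphi_k,\quad a_k=\pi^2|k|^2,\quad \lambda_k=\lambda_0+\theta_2a_k .
$$

The parameter $\vartheta=(\lambda_0,\theta_2,\kappa,\eta)$ ranges over a product $\Theta$ of nondegenerate compact intervals on which $\theta_2>0$ and $\lambda_{(1,1)}>0$. Hence $\lambda_k\asymp\mu_k\asymp|k|^2$ for $k\in\mathbb N^2$.

If $X_0=\sum_{k\in\mathbb N^2}x_ke_k$, the mild solution is

$$
X_t=\mathrm e^{-\boldsymbol\kappa\cdot\mathbf y/2}(u_t+Z_t),\qquad u_t=\sum_kx_k\mathrm e^{-\lambda_kt}\varphi_k,\qquad Z_t=\sum_k\zeta_k(t)\varphi_k,
$$

where $\zeta_k(t)=\epsilon\mu_k^{-\alpha/2}\int_0^t\mathrm e^{-\lambda_k(t-t')}dB_k(t')$. The processes $\zeta_k$ are independent and satisfy

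$$
0\le\mathsf{Cov}[\zeta_k(t),\zeta_k(t')]\lesssim\epsilon^2|k|^{-2-2\alpha}\mathrm e^{-\lambda_k|t-t'|}. \tag{2.1}
$$

### 2.2 Initial values

Fix $s>1$ and $0<\underline c<\overline c$. For $K=1,2,4,\dots$, we call $\{k\in\mathbb N^2:K\le|k|<2K\}$ the block $K$. Let $\mathcal X_s$ be the set of sequences $(x_k)$ such that

$$
\underline c\,K^{-s}\le\Bigl(\sum_{K\le|k|<2K}x_k^2\Bigr)^{1/2}\le\overline c\,K^{-s}\qquad\text{for every block }K. \tag{2.2}
$$

The block $1$ contains only $(1,1)$, so $|x_{(1,1)}|\ge\underline c$. These initial values have Sobolev regularity $1+\alpha_0$ exactly when $\alpha_0<s-1$. The model is $\mathcal P=\Theta\times\mathcal X_s$.

### 2.3 Observations

Let $\Delta=1/N$, $t_i=i\Delta$ and $\rho_k=\mathrm e^{-\lambda_k\Delta}$. We observe $X_{t_i}(j/M,j'/M)$ for $0\le i\le N$ and $0\le j,j'\le M$. Throughout the paper we assume:

**[G]** $M^2\ge c_GN$ for some constant $c_G>0$.

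For $l\in\{1,\dots,M-1\}^2$, let $\mathcal F_lf=M^{-2}\sum_{\rm grid}f\varphi_l$. For $f$ vanishing on $\partial D$, Parseval's identity gives $\sum_l(\mathcal F_lf)^2=M^{-2}\sum_{\rm grid}f^2$.

List $\mathbb Z^2$ as $\mathbf m_0=0,\mathbf m_1,\mathbf m_2,\dots$ in order of nondecreasing norm, and call $l[j]=l+2M\mathbf m_j$ the $j$-th alias of $l$. On the grid, $e_{l[j]}=e_l$. If coefficients $f_k$ are extended to $\mathbb Z^2$ as odd functions of each index, then

$$
\mathcal F_l\sum_{k\in\mathbb N^2}f_k\varphi_k=\sum_{j\ge0}f_{l[j]} . \tag{2.3}
$$

Different pairs $(l,j)$ involve different coefficients. Since $|\mathbf m_j|^2\asymp j$, for $|l|\le M$ and $j\ge1$ we have

$$
|l[j]|\ge M,\qquad |l[j]|^2\asymp jM^2,\qquad \rho_{l[j]}\le\mathrm e^{-cjM^2\Delta}\le\mathrm e^{-c'j}. \tag{2.4}
$$

### 2.4 Some notation

Limits are taken as $N\to\infty$, with $M$ and $\epsilon$ depending on $N$. Constants may depend on $\alpha,\mu_0,s,\Theta,\underline c,\overline c,c_G$ and the fixed constants of Section 3. The symbols $\mathsf O_p$ and $\mathsf o_p$ are uniform over $\mathcal P$. A tilde, as in $\widetilde{\mathsf O}_p$, allows an extra power of $\log N$. With $\tau$ from (1.3), we set

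$$
\mathsf S_\beta=\int_\tau^1t^{-1-\beta}dt\asymp\begin{cases}\tau^{-\beta},&\beta>0,\\ \log N,&\beta=0,\\1,&\beta<0.\end{cases}
$$

We call $r_N$ the *minimax rate* for a parameter if two things hold. Some estimator has error $\mathsf O_p(r_N)$. For some $c>0$ and all large $N$, every estimator has error at least $cr_N$ with probability at least $1/4$ at some point of $\mathcal P$.

## 3 Main results

### 3.1 Lower bounds

Define

$$
r_0=\bigl(\epsilon^{-2}\mathsf S_{\alpha-1-s}+\log N\bigr)^{-1/2},\qquad r_1=\bigl(\epsilon^{-2}\mathsf S_{\alpha+1-s}+M^2N\bigr)^{-1/2}.
$$

**Theorem 3.1.** *Let $\alpha>0$ and $s>1$, and assume [G]. There is $c>0$ such that, for all large $N$ and all $\epsilon\in(0,1]$,*

$$
\inf_{\widehat\theta_0}\max_{\mathcal P'}\mathsf P\bigl(|\widehat\theta_0-\theta_0|\ge cr_0\bigr)\ge\frac14,\qquad
\inf_{\widehat\theta_2}\max_{\mathcal P''}\mathsf P\bigl(|\widehat\theta_2-\theta_2|\ge cr_1\bigr)\ge\frac14,
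$$

*for suitable two-point subsets $\mathcal P',\mathcal P''$ of $\mathcal P$ that depend on $N$ and $\epsilon$. The estimators may depend on $\alpha$, $\mu_0$ and $\epsilon$. The two points of $\mathcal P'$ have the same $\theta_2$, $\theta_1$ and $\eta_1$.*

**Remark 1.**

(i) If $s>\alpha-1$ and $\epsilon^2\log N=\mathsf O(1)$, then $r_0\asymp\epsilon$. On $\mathcal X_s$, condition (1.2) forces $s>\alpha$. So, when $\epsilon^2\log N$ is bounded, combining coordinates cannot improve the order of the error in [13, Theorem 3.3] uniformly over $\mathcal P$.

(ii) The scale $\tau$ arises as follows. The first $n$ aliases of a mode can reproduce its first $n$ samples, with coefficients amplified by about $\exp(Cn^2M^2/N)$. This stays a small power of $N$ up to $n\asymp\sqrt{N\log N}/M$. An unknown initial value can therefore hide a change of the parameter until a time of order $\tau$.

### 3.2 Estimation of $\kappa$ and $\eta$

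The field $\mathrm e^{\kappa y/2}X_t$ is a sine series in $y$, so it is odd across the side $y=0$. We estimate $\kappa$ from this symmetry.

Let $h=\lceil M/\sqrt N\rceil/M$, so that $h\asymp N^{-1/2}$. For an integer $p\ge2$, define weights $w_j$ and a functional $\mathcal L$ by

$$
\sum_{j=1}^pw_j\sin(j\xi)=\sin\xi\,(1-\cos\xi)^{p-1},\qquad \mathcal Lf=\sum_{j=1}^pw_jf(jh).
$$

Split the observation times in $[1/2,1]$ into $J=\lceil\log N\rceil$ consecutive groups $I_1,\dots,I_J$ whose sizes differ by at most one. Set

$$
\Phi_r(y)=\frac1{|I_r|M}\sum_{t\in I_r}\sum_{i=1}^{M-1}X_t(y,i/M)\sin(\pi i/M),\qquad
\widehat\kappa=\operatorname*{argmin}_{\kappa'}\max_{r\le J}\bigl|\mathcal L[\mathrm e^{\kappa'y/2}\Phi_r]\bigr|.
$$

Here and below, minimizers are chosen measurably within the intervals defining $\Theta$. The estimator $\widehat\eta$ is obtained by exchanging $y$ and $z$.

**Theorem 3.2.** *Let $\alpha>0$ and $s>1$. Assume [G], $\epsilon\ge N^{-\gamma}$ for some $\gamma>0$, and $2p\ge\alpha+2\gamma+3$. Then*

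$$
|\widehat{\boldsymbol\kappa}-\boldsymbol\kappa|=\mathsf O_p\bigl(\epsilon N^{1/4-\alpha/2}\log N\bigr).
$$

### 3.3 Estimation of $\theta_2$ and $\theta_0$

We use one least squares procedure twice. Its inputs are integers $q\ge1$ and $0\le n\le q$ and, if $n\ge1$, preliminary values $(\widetilde\lambda_0,\widetilde\theta_2)$.

Put $T=q\Delta$. Let $K$ be the largest power of two with $K^2T\le1$, and let $\mathbb B=\{l\in\mathbb N^2:K\le|l|<8K\}$. With $\widetilde\rho_k=\exp(-(\widetilde\lambda_0+\widetilde\theta_2a_k)\Delta)$, define for $l\in\mathbb B$

$$
\widetilde P_l(\xi)=\prod_{j=1}^n(\xi-\widetilde\rho_{l[j]})=\sum_{i=0}^n\widetilde{\mathsf f}_{l,i}\xi^i,\qquad
Y_l^{(r)}=\sum_{i=0}^n\widetilde{\mathsf f}_{l,i}\,\mathcal F_l\bigl[\mathrm e^{\widehat{\boldsymbol\kappa}\cdot\mathbf y/2}X_{t_{rq+i}}\bigr],\quad r=1,2 .
$$

For $n=0$ the polynomial is $1$. The output is

$$
\operatorname*{argmin}_{(\lambda_0',\theta_2')}\sum_{l\in\mathbb B}\Bigl(Y_l^{(2)}-\mathrm e^{-(\lambda_0'+\theta_2'a_l)T}Y_l^{(1)}\Bigr)^2. \tag{3.1}
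$$

Fix a constant $C_*$.

- The first pass uses $q=\lceil C_*\log N\rceil$ and $n=0$. Its output is $(\widetilde\lambda_0,\widetilde\theta_2)$.
- The second pass uses these values and $q=n=\lceil C_*\sqrt{N\log N}/M\rceil$. Its output is $(\widehat\lambda_0,\widehat\theta_2)$.

Finally, set $\widehat\theta_0=\widehat\theta_2|\widehat{\boldsymbol\kappa}|^2/4-\widehat\lambda_0$. We impose the following balance condition.

**[E]** There are $\gamma,\gamma'>0$ such that $N^{-\gamma}\le\epsilon\le N^{(\alpha-1-s)/2-\gamma'}$.

If $s<\alpha-1$, the upper inequality holds for every $\epsilon\le1$.

**Theorem 3.3.** *Let $\alpha>0$ and $s>1$, and assume [G] and [E]. If $2p\ge\alpha+2\gamma+3$ and $C_*$ is large enough, then*

$$
\widehat\theta_0-\theta_0=\mathsf O_p\bigl(\epsilon\tau^{(\alpha-1-s)/2}\bigr),\qquad \widehat\theta_2-\theta_2=\mathsf O_p\bigl(\epsilon\tau^{(\alpha+1-s)/2}\bigr).
$$

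Comparing Theorems 3.1 and 3.3 gives the exact rates.

**Corollary 3.4.** *Assume [G].*

(i) *If $1<s<\alpha-1$ and $N^{-\gamma}\le\epsilon\le1$ for some $\gamma>0$, the minimax rate for $\theta_0$ is $\epsilon\tau^{(\alpha-1-s)/2}$.*

(ii) *If $1<s<\alpha+1$, [E] holds and $M^2N\epsilon^2\tau^{\alpha+1-s}=\mathsf O(1)$, the minimax rate for $\theta_2$ is $\epsilon\tau^{(\alpha+1-s)/2}$. The last condition follows from [E] when $M^2=\widetilde{\mathsf O}(N)$.*

The next result identifies the source of the logarithm in (i).

**Proposition 3.5.** *Assume [G]. If $\theta_2$, $\theta_1$, $\eta_1$ and $(x_k)\in\mathcal X_s$ are known, then some estimator of $\theta_0$ has error $\mathsf O_p(\epsilon N^{-(\alpha-1-s)/2})$.*

**Remark 2.**

(i) The estimators in Theorem 3.3 do not use the values of $\alpha$, $\mu_0$, $s$ or $\epsilon$. The tuning constants $p$ and $C_*$ only have to be large enough.

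(ii) On $\mathcal X_s$, condition [E] lies entirely in the region excluded by (1.2). There the error of $\widehat\theta_2$ is smaller than $1/N$ by a power of $N$.

(iii) In Corollary 3.4 (i), refining the grid from $M^2\asymp N$ to $M^2\asymp N\log N$ removes the logarithm. Further refinement does not improve the rate.

(iv) For $s\ge\alpha-1$ we do not prove an upper bound for $\theta_0$ that matches $r_0$. We also do not claim that the rate in Theorem 3.2 is optimal.

## 4 Examples

Let $M^2\asymp N$ and $N^{-\gamma}\le\epsilon\le1$. The statements below follow from Section 3; no simulations are reported.

**A tent.** The function $u_0=\min(y,1-y)\sin(\pi z)$ satisfies (2.2) with $s=3/2$. For $\alpha=2.9$,

$$
\widehat\theta_0-\theta_0=\mathsf O_p\bigl(\epsilon N^{-1/5}(\log N)^{1/10}\bigr),\qquad \widehat\theta_2-\theta_2=\mathsf O_p\bigl(\epsilon N^{-6/5}(\log N)^{3/5}\bigr).
$$

Both rates are minimax over $\mathcal X_{3/2}$, and $\epsilon$ need not tend to zero.

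**A polynomial.** Roughness is measured in the Dirichlet eigenbasis, so it can come from the boundary alone. The function $u_0=y(1-y)z(1-z)$ has $s=5/2$. For $\alpha=2$ and $\epsilon\le N^{-3/4-\gamma'}$, the minimax rate for $\theta_2$ over $\mathcal X_{5/2}$ is $\epsilon N^{-1/4}(\log N)^{1/8}$.

**Pooling coordinates.** Let $x_k=|k|^{-s-1}$ and $s+1<\alpha\le s+2$. The information for the $k$-th coordinate in [13, Theorem 3.3] is of order

$$
\epsilon^{-2}\lambda_k^{-1}\mu_k^\alpha x_k^2\asymp\epsilon^{-2}|k|^{2(\alpha-2-s)}\le\epsilon^{-2}.
$$

No choice of a single coordinate makes it larger in order than $\epsilon^{-2}$. Pooling the coordinates in $\mathbb B$ nevertheless improves the rate by a power of $N$.

## 5 Proofs

Throughout this section $N$ is sufficiently large.

### 5.1 Proof of Theorem 3.1

Let $\iota=0$ for $\theta_0$ and $\iota=1$ for $\theta_2$. Put $\delta=c_1r_\iota$ with $c_1\in(0,1]$. Let $\vartheta$ be the centre of $\Theta$. Obtain $\vartheta'\in\Theta$ by adding $\delta$ to $\lambda_0$ if $\iota=0$, and to $\theta_2$ if $\iota=1$. Primes refer to $\vartheta'$, so

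$$
\lambda_k'=\lambda_k+\delta_k,\qquad\delta_k=\delta a_k^\iota .
$$

We construct initial values $X_0$ and $X_0'$ for which the laws of the data satisfy $\mathrm{KL}(\mathsf P'\|\mathsf P)\lesssim c_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The theorem then follows with $c=c_1/2$.

**Step 1: one index in each block.** Let $n=\lfloor c_2\sqrt{N\log N}/M\rfloor$, where $c_2\in(0,1]$ is fixed in Step 2. Then

$$
(n+1)\Delta\asymp\tau,\qquad n\lesssim\sqrt{\log N},\qquad n^2M^2\Delta\le c_2^2\log N .
$$

Also, $n\ge1$ implies $M^2\le N\log N$. In each block $K$ we choose an index $l=l^K$ and an integer $n_K$.

(a) If $K>M/2$, the interval $[K,2K-1]$ contains a multiple $l_1$ of $M$. Take $l=(l_1,1)$ and $n_K=0$. Then $e_l$ vanishes on the grid.

(b) If $K\le M/2$, $n\ge1$ and $K^2\ge N/n$, take $n_K=n$ and choose $l$ so that

$$
|a_{l[j]}-a_{l[j']}|\Delta\gtrsim n^{-3},\qquad0\le j<j'\le n . \tag{5.1}
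$$

(c) In all other cases, take any $l$ in the block and $n_K=0$.

To see that (b) is possible, write

$$
a_{l[j]}-a_{l[j']}=4\pi^2M\bigl\{l\cdot(\mathbf m_j-\mathbf m_{j'})+M(|\mathbf m_j|^2-|\mathbf m_{j'}|^2)\bigr\}.
$$

The vector $\mathbf m_j-\mathbf m_{j'}$ is a nonzero integer vector. Hence the expression in braces has modulus at most $\beta K$ for at most $2K(2\beta K+1)$ indices $l$ of the block. There are at most $n^2$ pairs $(j,j')$, the block has $\gtrsim K^2$ elements, and $K/n^2\to\infty$. For $\beta$ a small multiple of $n^{-2}$, some $l$ therefore avoids all the exceptional sets. For this $l$, the left side of (5.1) is $\gtrsim MK\Delta n^{-2}\gtrsim n^{-5/2}$.

**Step 2: the initial values.** For $l=l^K$, define the Lagrange weights

$$
L_j=\prod_{0\le j'\le n_K,\ j'\ne j}\frac{\rho_l'-\rho_{l[j']}}{\rho_{l[j]}-\rho_{l[j']}},\qquad0\le j\le n_K .
$$

They sum to one. With $x^K=\frac12(\underline c+\overline c)K^{-s}$, set

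$$
X_0'=\sum_Kx^Ke_{l^K},\qquad X_0=\sum_Kx^K\sum_{j=0}^{n_K}L_je_{l^K[j]} .
$$

The coefficients of $X_0'$ belong to $\mathcal X_s$. We check the same for $X_0$. Only the terms of type (b) differ from those of $X_0'$.

For such a block, (2.4) and (5.1) give

$$
|\rho_{l[j]}-\rho_{l[j']}|\gtrsim n^{-3}\exp(-CnM^2\Delta),
$$

where $C$ does not depend on $c_2$. Moreover $|\rho_l'-\rho_l|\le\delta_l\Delta\lesssim N^{-1}\sqrt{\log N}$. For $\iota=1$ this uses $\delta\le(M\sqrt N)^{-1}$ and $|l|\le M$. The other factors in the numerator of $L_j$ have modulus at most one. Thus, for $j\ge1$,

$$
|L_j|\le\delta_l\Delta\exp\bigl(Cn^2M^2\Delta+\mathsf O(n\log(2n))\bigr)\le N^{-1+Cc_2^2+\mathsf o(1)} .
$$

Fix $c_2$ so that $Cc_2^2\le1/4$. Then $|L_j|\le N^{-1/2}$ for $j\ge1$, and $|L_0-1|\le nN^{-1/2}$.

The number of modified coefficients is $\widetilde{\mathsf O}(1)$. Their frequencies lie between $\sqrt{N/n}$ and a multiple of $M\sqrt n$, so they equal $\sqrt N$ up to logarithmic factors. Each is changed by $\widetilde{\mathsf O}(N^{-1/2-s/2})$. Every block norm therefore changes by a factor $1+\widetilde{\mathsf O}(N^{-1/2})$, and (2.2) holds for $X_0$.

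**Step 3: the means.** Since $e_{l[j]}=e_l$ on the grid, the difference of the two means at time $t_i$ is $\sum_{K\le M/2}g_i^Ke_{l^K}$ on the grid, where

$$
g_i^K=x^K\Bigl((\rho_l')^i-\sum_{j=0}^{n_K}L_j\rho_{l[j]}^i\Bigr),\qquad l=l^K .
$$

We have $g_0^K=0$, so the deterministic observations at time zero coincide.

At the remaining times and the interior grid points, the data are Gaussian with nonsingular covariance matrices $\Sigma$ and $\Sigma'$. If $\mathbf g$ is the difference of the means, then

$$
\mathrm{KL}(\mathsf P'\|\mathsf P)=\mathrm{KL}\bigl(\mathrm N(0,\Sigma')\|\mathrm N(0,\Sigma)\bigr)+\mathrm{KL}\bigl(\mathrm N(\mathbf g,\Sigma)\|\mathrm N(0,\Sigma)\bigr). \tag{5.2}
$$

The sequence $(\zeta_l(t_i))_i$ is autoregressive, with coefficient $\rho_l$ and innovation variance $\sigma_l^2=\epsilon^2\mu_l^{-\alpha}(1-\rho_l^2)/(2\lambda_l)$. The two laws in the last term of (5.2) are images, under one linear map, of these independent sequences with and without the shifts $g^K$. By data processing, that term is at most $\frac12\sum_{K\le M/2}Q_K$, where

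$$
Q_K=\sigma_l^{-2}\sum_{i\ge1}(g_i^K-\rho_lg_{i-1}^K)^2,\qquad l=l^K .
$$

Partial fractions give

$$
(1-\rho_l\xi)\sum_{i\ge0}g_i^K\xi^i=\frac{x^K\xi^{n_K+1}(\rho_l'-\rho_l)}{1-\rho_l'\xi}\prod_{j=1}^{n_K}\frac{\rho_l'-\rho_{l[j]}}{1-\rho_{l[j]}\xi}.
$$

Here $|\rho_l'-\rho_l|\le\rho_l\delta_l\Delta$. Also $|\rho_l'-\rho_{l[j]}|\le\rho_l$, because both numbers lie in $[0,\rho_l]$. By (2.4), $\prod_{j\ge1}(1-\rho_{l[j]})^{-1}\lesssim1$. Parseval's identity on $|\xi|=1$ now yields

$$
Q_K\lesssim\frac{(x^K)^2\delta_l^2\Delta^2\rho_l^{2n_K+2}}{\sigma_l^2(1-\rho_l^2)}
\asymp\frac{\mu_l^\alpha(x^K)^2\delta_l^2}{\epsilon^2\lambda_l}\,\rho_l^{2n_K}\Bigl(\frac{\lambda_l\Delta}{\sinh(\lambda_l\Delta)}\Bigr)^2 .
$$

Since $(x/\sinh x)^2\lesssim\mathrm e^{-x}$ for $x>0$,

$$
Q_K\lesssim\epsilon^{-2}\delta^2K^{2(\alpha-1-s+2\iota)}\exp\bigl(-cK^2(n_K+1)\Delta\bigr).
$$

If $n_K=n$, then $(n_K+1)\Delta\asymp\tau$. Otherwise $K^2<N/n$, so $K^2\tau\lesssim1$. In both cases the exponential is $\lesssim\exp(-c'K^2\tau)$. Summing over dyadic $K$ gives

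$$
\sum_KQ_K\lesssim\epsilon^{-2}\delta^2\,\mathsf S_{\alpha-1-s+2\iota}\le c_1^2 .
$$

**Step 4: the covariances.** Let $\iota=0$. We again use data processing and the autoregressive structure. Since $\sigma_k^2$ is proportional to $\int_0^\Delta\mathrm e^{-2\lambda_kt}dt$, we have $|\log(\sigma_k'^2/\sigma_k^2)|\lesssim\delta(\Delta\wedge\lambda_k^{-1})$. Also $\mathsf E'[\zeta_k(t_i)^2]\le\sigma_k^2/(1-\rho_k^2)$. The divergence contributed by the $k$-th sequence is therefore

$$
\lesssim N\delta^2\Bigl((\Delta\wedge\lambda_k^{-1})^2+\frac{\Delta^2\rho_k^2}{1-\rho_k^2}\Bigr)\lesssim\delta^2\bigl(\lambda_k^{-1}\wedge N\lambda_k^{-2}\bigr).
$$

The sum over $k\in\mathbb N^2$ is $\lesssim\delta^2\log N\le c_1^2$.

Let $\iota=1$. We have $1\le\lambda_k'/\lambda_k\le1+C\delta$ and

$$
\mathsf{Cov}[\zeta_k(t),\zeta_k(t')]=\frac{2\epsilon^2}{\pi\mu_k^\alpha}\int_0^\infty\frac{\sin(\xi t)\sin(\xi t')}{\lambda_k^2+\xi^2}\,d\xi .
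$$

Hence $(1-C'\delta)\Sigma\preceq\Sigma'\preceq\Sigma$ in the order of positive semidefinite matrices. The dimension is at most $M^2N$, so the first term of (5.2) is $\lesssim M^2N\delta^2\le c_1^2$.

In both cases $\mathrm{KL}(\mathsf P'\|\mathsf P)\lesssim c_1^2$. ∎

### 5.2 Proof of Theorem 3.2

By symmetry it suffices to treat $\kappa$. The definition of the weights gives

$$
|\mathcal L[\sin(\pi jy)]|\lesssim(1\wedge jh)^{2p-1},\qquad \sum_jw_jj^m=0\quad(m=1,3,\dots,2p-3).
$$

Moreover $w_*=\sum_jw_jj^2\ne0$. Indeed, by Descartes' rule of signs, the vectors $(j^m)_{j\le p}$ for $p$ distinct exponents $m$ span $\mathbb R^p$, and $w\neq0$.

Let $\overline x_{k,r}$ be the average of $x_k\mathrm e^{-\lambda_kt}+\zeta_k(t)$ over $t\in I_r$. Then

$$
\Psi_r(y):=\mathrm e^{\kappa y/2}\Phi_r(y)=\sum_k\overline x_{k,r}\,\omega_{k_2}\sin(\pi k_1y),
$$

where

$$
\omega_j=\frac2M\sum_{i=1}^{M-1}\sin\frac{\pi ji}M\,\sin\frac{\pi i}M\,\mathrm e^{-\eta i/(2M)} .
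$$

We have $\omega_1\gtrsim1$. By Parseval's identity, the sum of $\omega_j^2$ over any $2M$ consecutive indices is bounded.

**Step 1: the residual at the true value.** By (2.1),

$$
\mathsf V[\overline x_{k,r}]\lesssim\epsilon^2J|k|^{-2-2\alpha}(|k|^{-2}+h^2).
$$

The coefficients of $\sin(\pi jy)$ in $\Psi_r$ are independent over $j$. Since $1/M\le h$, their variances are

$$
\lesssim\epsilon^2J(j^{-2}+h^2)j^{-2-2\alpha}(1+j/M)\lesssim\epsilon^2Jj^{-4-2\alpha}(1+jh)^3 . \tag{5.3}
$$

As $4p-2>2\alpha+3$, it follows that $\mathsf V[\mathcal L\Psi_r]\lesssim\epsilon^2Jh^{3+2\alpha}$.

The times are at least $1/2$, so $|\mathsf E\,\overline x_{k,r}|\lesssim\mathrm e^{-c|k|^2}$. Thus $|\mathsf E\,\mathcal L\Psi_r|\lesssim h^{2p-1}\lesssim\epsilon h^{3/2+\alpha}$, by the choice of $p$. Consequently

$$
\max_r|\mathcal L\Psi_r|=\mathsf O_p(\epsilon Jh^{3/2+\alpha}). \tag{5.4}
$$

**Step 2: a nonvanishing slope.** Let $A(t)=\pi\sum_kx_kk_1\omega_{k_2}\mathrm e^{-\lambda_kt}$. The functions $\mathrm e^{\lambda_{(1,1)}t}A(t)$ are holomorphic and uniformly bounded on $\operatorname{Re}t>1/4$. As $t\to\infty$ they converge, uniformly over $\mathcal P$ and $M$, to $\pi x_{(1,1)}\omega_1$. This limit is bounded away from zero, so their moduli are bounded below at one fixed large time. Montel's theorem and the identity theorem then give $\sup_{[1/2,1]}|A|\gtrsim1$ uniformly.

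The functions $A$ are uniformly Lipschitz on $[1/2,1]$, and $J\to\infty$. Hence there is a nonrandom index $r^*$ such that $A^*=\Psi_{r^*}(h)/h$ satisfies $|\mathsf EA^*|\gtrsim1$. A Gaussian variable with mean $m\ne0$ has density at most $C/|m|$ on $[-|m|/2,|m|/2]$, whatever its variance. Therefore $1/A^*=\mathsf O_p(1)$.

For $i\le p$,

$$
\Bigl|\frac{\sin(\pi jih)}{ih}-\frac{\sin(\pi jh)}h\Bigr|\lesssim h^{-1}(1\wedge jh)^{3/2}.
$$

Together with (5.3), this shows that $\Psi_{r^*}(ih)/(ih)-A^*$ has variance $\mathsf O(Jh)$. Its mean is $\mathsf O(h^{1/2})$. So it is $\mathsf o_p(1)$.

**Step 3: conclusion.** Put $d=(\widehat\kappa-\kappa)/2$, which is bounded. Since $\mathrm e^{dih}-1=dih(1+\mathsf O(h))$, Step 2 gives

$$
\bigl|\mathcal L[(\mathrm e^{dy}-1)\Psi_{r^*}]\bigr|\ge|d|h^2\bigl(\tfrac12|w_*A^*|-\mathsf o_p(1)\bigr).
$$

By the definition of $\widehat\kappa$, the left side is at most $2\max_r|\mathcal L\Psi_r|$. Now (5.4) yields $d=\mathsf O_p(\epsilon Jh^{\alpha-1/2})$. ∎

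### 5.3 Proof of Theorem 3.3

Consider either pass, and put $\nu=\epsilon K^{-1-\alpha}$. In both passes $q\lesssim\log N$, so $K$ equals $\sqrt N$ up to logarithmic factors. By [G],

$$
M^2T\gtrsim\sqrt{\log N},\qquad(n+1)M^2T\ge(c_GC_*\wedge C_*^2)\log N . \tag{5.5}
$$

In particular $16K\le M$. Put $\mathbf d=(\widehat{\boldsymbol\kappa}-\boldsymbol\kappa)/2$. Condition [E] and Theorem 3.2 give

$$
\nu\le K^{-s-2},\qquad|\mathbf d|=\widetilde{\mathsf O}_p(\nu K^{3/2})=\widetilde{\mathsf O}_p(K^{-s-1/2}). \tag{5.6}
$$

Let $\mathcal E=\Delta|\widetilde\lambda_0-\lambda_0|+|\widetilde\theta_2-\theta_2|$ in the second pass, and $\mathcal E=0$ in the first. Write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^{\mathbb B}$, and let $E$ be the diagonal matrix with entries $\rho_l^q$.

**Lemma 1.** *Suppose that $\mathcal E=\widetilde{\mathsf O}_p(\nu K^s)$ and that $C_*$ is large enough. Then there are a nonrandom vector $b$ with $|b_l|\asymp|x_l|$ and a centred Gaussian vector $G$ with independent coordinates of variance $\lesssim\nu^2$ such that*

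$$
\|Y^{(1)}-b\|=\mathsf O_p(K^{-s-1}),\qquad\|Y^{(2)}-EY^{(1)}-G\|=\mathsf O_p(\nu).
$$

*Proof.* Let $P_l$ and $\mathsf f_{l,i}$ be the filter and its coefficients computed with the true parameter. By (2.4), and since $|\widetilde\rho_k-\rho_k|\lesssim\mathcal E$,

$$
\sum_i\bigl(|\mathsf f_{l,i}|+|\widetilde{\mathsf f}_{l,i}|\bigr)\lesssim1,\qquad|\widetilde{\mathsf f}_{l,i}-\mathsf f_{l,i}|\lesssim n\mathcal E . \tag{5.7}
$$

For $f=\sum_kf_k\varphi_k$, put $\|f\|_{(m)}^2=\sum_k|k|^{2m}f_k^2$. For $m>1$, (2.3) and the Schwarz inequality give

$$
\|(\mathcal F_lf)_{l\in\mathbb B}\|\lesssim K^{-m}\|f\|_{(m)} . \tag{5.8}
$$

The filter is applied to $\mathrm e^{\mathbf d\cdot\mathbf y}u_t+\mathrm e^{\mathbf d\cdot\mathbf y}Z_t$. We treat the two parts separately. Sums over the $n+1$ times cost only logarithmic factors.

*The part containing $u$.* The function $V_t=\mathrm e^{\mathbf d\cdot\mathbf y}u_t$ vanishes on $\partial D$ and satisfies

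$$
\partial_tV-\theta_2\nabla^2V+\lambda_0V=-\theta_2\mathrm e^{\mathbf d\cdot\mathbf y}(2\mathbf d\cdot\nabla u+|\mathbf d|^2u).
$$

Since $s>1$, $u_t$ is bounded in $H_0^1(D)$. The right side therefore has $L^2$ norm $\lesssim|\mathbf d|$. Let $v_k$ be the sine coefficients of $V_0$. Duhamel's formula gives

$$
V_t=\sum_kv_k\mathrm e^{-\lambda_kt}\varphi_k+R_t,\qquad\|R_t\|_{(7/4)}\lesssim|\mathbf d|\int_0^t(t-t')^{-7/8}dt'\lesssim|\mathbf d| .
$$

By (5.6)–(5.8), the contribution of $R$ to $Y^{(r)}$ has norm $\widetilde{\mathsf O}_p(\nu K^{-1/4})$.

Also $\|V_0-u_0\|_{(1)}\lesssim|\mathbf d|$, so

$$
\Bigl(\sum_{|k|\ge K}(v_k-x_k)^2\Bigr)^{1/2}\lesssim|\mathbf d|K^{-1},\qquad\Bigl(\sum_{|k|\ge K}v_k^2\Bigr)^{1/2}=\mathsf O_p(K^{-s}). \tag{5.9}
$$

By (2.3), the series in $V_t$ contributes

$$
\sum_{j\ge0}v_{l[j]}\,\rho_{l[j]}^{rq}\,\widetilde P_l(\rho_{l[j]})
$$

to $Y_l^{(r)}$. Each factor of $\widetilde P_l(\rho_{l[j]})$ has modulus at most one. We split the sum into three parts.

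- The terms $j>n$ have norm $\lesssim\exp(-c(n+1)M^2T)$, by (2.4) and the Schwarz inequality. Since $\nu\ge N^{-\gamma-(1+\alpha)/2}$, (5.5) makes this $\lesssim\nu$ when $C_*$ is large.
- For $1\le j\le n$, one factor is $\rho_{l[j]}-\widetilde\rho_{l[j]}=\mathsf O(\mathcal E)$. By (5.5) and (5.9), these terms have norm
$$
\mathsf O_p(\mathcal EK^{-s})\,\mathrm e^{-cM^2T}=\widetilde{\mathsf O}_p(\nu)\,\mathrm e^{-c'\sqrt{\log N}}=\mathsf o_p(\nu).
$$
- The term $j=0$ is $(E^{r-1}\widetilde b)_l$, where $\widetilde b_l=v_l\rho_l^q\widetilde P_l(\rho_l)$.

Define $b_l=x_l\rho_l^qP_l(\rho_l)$. Since $\mathcal E=\widetilde{\mathsf O}_p(K^{-2})$, (5.6), (5.7) and (5.9) give $\|\widetilde b-b\|=\mathsf O_p(K^{-s-1})$. Furthermore,

$$
b_l=x_l\,\rho_l^{q+n}\prod_{j=1}^n\bigl(1-\rho_{l[j]}/\rho_l\bigr).
$$

Here $\rho_l^{q+n}\asymp1$, because $n\le q$ and $\lambda_lT\lesssim1$. Also $\rho_{l[j]}/\rho_l\le\mathrm e^{-cj}$, because $|l|\le M/2$. Hence $|b_l|\asymp|x_l|$.

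*The part containing $Z$.* Let $G_l^{(r)}=\sum_i\mathsf f_{l,i}\mathcal F_lZ_{t_{rq+i}}$. By (2.1) and (2.3), the processes $\mathcal F_lZ$ are independent over $l$ and have variance $\lesssim\nu^2$. Thus $G_l^{(r)}$ has variance $\lesssim\nu^2$, and $\|G^{(r)}\|=\mathsf O_p(K\nu)$. Replacing $\mathsf f$ by $\widetilde{\mathsf f}$ changes $G^{(r)}$ by $\widetilde{\mathsf O}_p(\mathcal EK\nu)=\mathsf o_p(\nu)$.

It remains to bound the contribution of $(\mathrm e^{\mathbf d\cdot\mathbf y}-1)Z_t$. Split $Z_t=Z_t^-+Z_t^+$ into the frequencies $|k|\le K$ and $|k|>K$.

We have $\mathsf E[Z_t^+(\mathbf y)^2]\lesssim\epsilon^2K^{-2\alpha}=(K\nu)^2$. By Parseval's identity on the grid, $Z^+$ contributes $|\mathbf d|\,\widetilde{\mathsf O}_p(K\nu)$.

Multiplication by $\mathrm e^{\mathbf d\cdot\mathbf y}-1$ has norm $\lesssim|\mathbf d|$ on $H^2(D)\cap H_0^1(D)$, and

$$
\mathsf E\|Z_t^-\|_{(2)}^2\lesssim\epsilon^2(1+K^{4-2\alpha})\log K .
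$$

By (5.8) with $m=2$, $Z^-$ contributes $|\mathbf d|\,\widetilde{\mathsf O}_p(K^{-2}+K\nu)$. By (5.6), both contributions are $\mathsf o_p(\nu)$. These bounds hold pathwise in $\mathbf d$, so the dependence between $\mathbf d$ and $Z$ plays no role.

We have shown that

$$
\|Y^{(r)}-E^{r-1}\widetilde b-G^{(r)}\|=\mathsf O_p(\nu),\qquad r=1,2 .
$$

Take $G=G^{(2)}-EG^{(1)}$ and use $K\nu\le K^{-s-1}$. ∎

**Lemma 2.** *Under the assumptions of Lemma 1, the output $(\check\lambda_0,\check\theta_2)$ of (3.1) satisfies*

$$
T|\check\lambda_0-\lambda_0|+|\check\theta_2-\theta_2|=\mathsf O_p(\nu K^s).
$$

*Proof.* Put $\chi=(\chi_1,\chi_2)=(T(\check\lambda_0-\lambda_0),\check\theta_2-\theta_2)$. Let $H$ be the diagonal matrix with entries

$$
H_l=\rho_l^q\bigl(\mathrm e^{-\chi_1-\chi_2a_lT}-1\bigr).
$$

Comparing the criterion (3.1) at the minimizer and at the true value gives

$$
\|HY^{(1)}\|^2\le2\langle HY^{(1)},Y^{(2)}-EY^{(1)}\rangle . \tag{5.10}
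$$

Both $\chi$ and $a_lT$ are bounded, so $|H_l|\asymp|\chi_1+\chi_2a_lT|\lesssim|\chi|$. The values of $a_lT$ on the blocks $K$ and $4K$ are at least $3\pi^2$ apart. Hence $|H_l|\gtrsim|\chi|$ on the whole of at least one of these two blocks. By (2.2), $\|Hb\|\gtrsim|\chi|K^{-s}$. Lemma 1 then shows that the left side of (5.10) is $\gtrsim|\chi|^2K^{-2s}$ with probability tending to one.

The inner product on the right of (5.10) equals

$$
\langle Hb,G\rangle+\langle H(Y^{(1)}-b),G\rangle+\langle HY^{(1)},Y^{(2)}-EY^{(1)}-G\rangle .
$$

By Lemma 1 and $\|G\|=\mathsf O_p(K\nu)$, the last two terms are $|\chi|\,\mathsf O_p(\nu K^{-s})$. For the first, expanding the exponential in powers of $a_lT$ gives

$$
|\langle Hb,G\rangle|\lesssim|\chi|\sum_{j\ge0}\frac{C^j}{j!}\Bigl|\sum_{l\in\mathbb B}(a_lT)^j\rho_l^qb_lG_l\Bigr| .
$$

The series does not involve $\chi$, and its expectation is $\lesssim\nu\|b\|\lesssim\nu K^{-s}$. Therefore (5.10) yields $|\chi|=\mathsf O_p(\nu K^s)$. ∎

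We now finish the proof of the theorem. Lemma 2 applies to the first pass, where $\mathcal E=0$. The values of $\nu K^s$ in the two passes differ only by logarithmic factors. So the conclusion for the first pass is the hypothesis on $\mathcal E$ needed for the second.

In the second pass $T\asymp K^{-2}\asymp\tau$, so $\nu K^s\asymp\epsilon\tau^{(\alpha+1-s)/2}$. Lemma 2 gives the stated bound for $\widehat\theta_2$, and

$$
\widehat\lambda_0-\lambda_0=\mathsf O_p(\nu K^{s+2})=\mathsf O_p\bigl(\epsilon\tau^{(\alpha-1-s)/2}\bigr).
$$

Finally,

$$
|\widehat\theta_0-\theta_0|\lesssim|\widehat\lambda_0-\lambda_0|+|\widehat\theta_2-\theta_2|+|\mathbf d|,
$$

and $|\mathbf d|=\mathsf o_p(\nu K^{s+2})$ by (5.6). ∎

### 5.4 Proof of Proposition 3.5

Choose a dyadic $K$ with $c_3\sqrt N\le K<2c_3\sqrt N$, where $c_3$ is a small constant. Define $\mathbb B$, $\nu$ and $\|\cdot\|$ from $K$ as before. The vector with entries

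$$
b_l=\sum_{j\ge0}x_{l[j]}\mathrm e^{-\theta_2a_{l[j]}\Delta},\qquad l\in\mathbb B,
$$

is known. The terms $j=0$ have norm $\gtrsim K^{-s}$, and the others have norm $\lesssim M^{-s}$. The constants do not depend on $c_3\le1$. By [G], $\|b\|\gtrsim K^{-s}$ once $c_3$ is small.

The observable quantities

$$
Y_l=\mathcal F_l[\mathrm e^{\boldsymbol\kappa\cdot\mathbf y/2}X_{t_1}]=\mathrm e^{-\lambda_0\Delta}b_l+\mathcal F_lZ_{t_1}
$$

have independent errors of variance $\lesssim\nu^2$. Hence

$$
\langle b,Y\rangle/\|b\|^2=\mathrm e^{-\lambda_0\Delta}+\mathsf O_p(\nu K^s).
$$

Choose $\widehat\lambda_0$ in its parameter interval so that $\mathrm e^{-\widehat\lambda_0\Delta}$ is closest to this ratio. Its error is $\mathsf O_p(N\nu K^s)=\mathsf O_p(\epsilon N^{-(\alpha-1-s)/2})$. The estimator $\theta_2|\boldsymbol\kappa|^2/4-\widehat\lambda_0$ of $\theta_0$ has the same absolute error. ∎
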